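# Minimum Distance between Pattern Transformation Manifolds: Relative Error in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The manifold distance between two patterns is the smallest distance that remains after one of them has been geometrically transformed. Kokiopoulou and Frossard proved that, for planar similarities, the alignment objective is a difference of convex functions, so that a cutting plane method converges to the global optimum. Their result does not bound the running time, and exhaustive search with fast Fourier transforms takes about $M^2$ operations on $M$ pixels. We give a randomized algorithm that minimizes the distance globally, within a factor $1+\epsilon$, in $\tilde O(KM+M\epsilon^{-3})$ operations for a pattern of $K$ atoms. An additive tolerance enters the cost only through its logarithm. No assumption is made on noise, symmetry, or uniqueness of the optimum, and the dependence on $M$ is optimal up to logarithms. The method extends to affine transformations and to volumes.

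**Index Terms**—Manifold distance, global image alignment, importance sampling, sparse Fourier transform.

## 1 Introduction

Two images of one object usually differ in position, orientation, and size. A recognition system should discount these differences and measure what is left. The transformed copies of a pattern form its *transformation manifold*, and the distance from a second pattern to this set is the *manifold distance*. Computing it is a nonconvex problem.

Kokiopoulou and Frossard [1] expand one pattern in $K$ geometric atoms. Their main result states that the alignment objective is a difference of convex functions (DC) of the translation, rotation, and scale. This yields a globally convergent method in which each evaluation costs $O(KM)$. The number of evaluations is not analyzed, and affine transformations are left for future work.

In this paper, we strengthen global convergence to a near-linear bound on the total work. For fixed relative accuracy, the entire search costs as much as polylogarithmically many evaluations in [1]. The error is measured against the optimal distance, not against the norms of the patterns. This matters when the best alignment is decided by a faint detail of an almost symmetric object.

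We replace the DC decomposition by two other structural properties. First, the correlation of two patterns has a sparse piecewise polynomial approximation. Second, the residuals of *all* alignments are dominated by one weight function of small total mass. A substitute for this function can be learned from few alignments, and it allows even very small distances to be estimated by sampling.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the main result. Section 5 proves the structural properties, Section 6 analyzes the algorithm, and Section 7 discusses applications and limitations.

## 2 Related Work

Tangent distance [2] and multiresolution descent [3] search locally. Guarantees for descent methods require a suitable initialization [4], as does the recent analysis of volume alignment in [5]. Fawzi and Frossard [6] test the transformations that map one atom to another, with an error governed by properties of the dictionary.

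Among global methods, the DC approach has been extended to volumes [7]. Every $C^2$ function is DC [8], so this property alone gives no rate. Quasi branch and bound converges linearly for point sets under nondegeneracy assumptions [9]. Fast-Match [10] searches a net of affine maps, with an additive error that depends on image smoothness.

For arbitrary $n\times n$ images, the standard global method runs one fast Fourier transform (FFT) per linear part. This costs $O(n^3\log n)$ for rigid motions, and Rangan et al. [11] accelerate it when the shifts are small. The corresponding cost is $\tilde O(n^4)$ for similarities and $\tilde O(n^6)$ for affine maps. Fourier–Mellin methods [12], [13] are faster, but they estimate rotation and scale from Fourier magnitudes, which need not identify them. We know of no earlier worst-case bound below that of exhaustive search for approximating the distance within a constant factor.

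Several of our tools are borrowed. Lemma 4 is a version of the sparse FFT [14], [15], which has been applied to correlation with random codes [16] and designed waveforms [17]. Inequality (9) is a discrete form of the square integrability of the wavelet transform [18]. Sampling from a common upper bound is sensitivity sampling [19]. The averaging in Proposition 2 is modeled on Hajłasz's pointwise inequalities [20] and on self-correction [21]. For translations alone, that proposition parallels the bounds used to sparsify Cayley graphs [22]. Our weight update adapts the vertex cover rule of [23].

## 3 Transformation Manifolds of Geometric Expansions

### 3.1 Pattern Representation

Fix the dimension $d$, let $n\ge2$, and put $M=n^d$. We write $e(t)=\exp(2\pi it)$ and $\hat v(y)=\int v(x)e(-y\cdot x)\,dx$. An invertible affine map $\eta=(A,b)$ acts unitarily on $L^2(\mathbb R^d)$ by

$$U(\eta)v(x)=|\det A|^{-1/2}v(A^{-1}(x-b)),$$

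so that

$$\widehat{U(\eta)v}(y)=|\det A|^{1/2}e(-y\cdot b)\,\hat v(A^\top y).\tag{1}$$

The mother function $\phi$ is a fixed real polynomial times $\exp(-|x|^2)$, with unit norm. This includes both mother functions of [1]. An *atom* is a function $U(\gamma)\phi$, where the translation of $\gamma$ lies in $[-n,n]^d$ and its linear part has singular values in $[\sigma_0,n]$. Here $\sigma_0>0$ is fixed.

A *pattern* is a finite real linear combination of atoms. It is a *digital image* if its atoms share one linear part and are centered at the pixels $\{0,\dots,n-1\}^d$.

### 3.2 Families of Transformations

Let $\Theta\subset\mathbb R^r$ be a fixed compact box with nonempty interior. A family of invertible matrices $A(u)$, real analytic near $\Theta$, is *regular* if $u\mapsto A(u)^\top\omega$ has rank $d$ throughout $\Theta$ for every $\omega\ne0$. In particular, $r\ge d$.

Planar similarities, with $u=(\alpha,\theta)\in[\alpha_-,\alpha_+]\times[0,2\pi]$ and $\alpha_->0$, are regular with $r=2$. A box of invertible matrices is regular with $r=d^2$.

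Regularity implies that

$$\operatorname{vol}\{u\in\Theta:|A(u)^\top\omega-y|\le t\}\le Ct^d\tag{2}$$

for all unit vectors $\omega$, all $y$, and all $t>0$. Indeed, near any $(u,\omega)$, the components of $A(u)^\top\omega$ can replace $d$ of the coordinates of $u$, with Jacobian bounded below. Finitely many such neighborhoods cover the compact set of pairs $(u,\omega)$.

The transformation manifold of $s$ consists of the patterns $s(\eta)=U(\eta)s$ with $\eta=(A(u),b)$, $u\in\Theta$, and $b\in\mathbb R^d$. We also write $\eta=(u,b)$.

## 4 Problem Formulation

Given patterns $s,p$ with $\|s\|_2,\|p\|_2\le1$, define

$$D(\eta)=\|s(\eta)-p\|_2,\qquad D_*=\inf_\eta D(\eta).$$

Let $K$ count the atoms of those input patterns that are not digital images. Let $\Xi$ be one plus the sum of the absolute values of all coefficients. For tolerances $\epsilon,\zeta\in(0,1/2]$, put $Z=n\Xi/(\epsilon\zeta)$.

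The notation $\tilde O$ hides powers of $\log Z$ and constants depending on $d,\phi,\sigma_0$, and the family. We count real arithmetic operations, comparisons, rounding, elementary functions, and random draws at unit cost.

**Proposition 1.** *For every regular family, there is a randomized algorithm that uses*

$$\tilde O(KM+n^r\epsilon^{-3})$$

*operations and, with probability at least $1-1/M$, returns $\hat\eta$ such that*

$$D(\hat\eta)^2\le(1+\epsilon)D_*^2+\zeta^2.\tag{3}$$

*For planar similarities, the cost is $\tilde O(KM+M\epsilon^{-3})$.*

The objective in [1] is $f(\eta)=|\langle s(\eta),p\rangle|$. For patterns of unit norm, applying Proposition 1 to $p$ and to $-p$ gives

$$1-f(\hat\eta)\le(1+\epsilon)(1-\sup f)+\zeta^2.$$

Section 7 also treats the version of $f$ in which the inner product is a pixel sum.

We prove the proposition in stages. We first write $D^2$ as a finite sum over frequencies and bound its terms for all $\eta$ at once. Next, we approximate the high-frequency part by few polynomial pieces, and confine the good alignments to few boxes. Finally, we estimate the low-frequency part on those boxes by sampling.

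## 5 Decomposition of the Objective Function

### 5.1 Discretization and Basic Properties

Put $\Lambda=\lceil C_0\log_2Z\rceil$. The constant $C_0$ is chosen last, and the constants $C,c$, which may change from line to line, do not depend on it. A quantity is *moderate* if its modulus is at most $(Z\Lambda)^C$. It is *negligible* if it is a moderate multiple of $2^{-\Lambda}$.

For large $C_0$, the number $\Lambda$ exceeds any given constant, and negligible quantities are smaller than any given power of $1/(Z\Lambda)$. Statements about randomized computations hold except with negligible probability.

Rescale a box of fixed dimension $m$ to $[-1,1]^m$. A function is *tame* on the box if it then extends holomorphically, with moderate modulus, to a neighborhood of the closed polydisc of radius 2. The *nodes* of the box are its $\Lambda^m$ tensor Chebyshev points. Its *fine grid* consists of the centers of the boxes obtained by cutting each side into $2^\Lambda$ equal parts. All polynomials below have degree less than $\Lambda$ in each variable.

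**Lemma 1.**

1. *An interpolant at the nodes is bounded on the box by $\Lambda^m$ times its largest datum. If the data are within $\tau$ of a tame function, the interpolant is within $\Lambda^m\tau$ of that function, up to a negligible error.*
2. *Given a real polynomial that is moderate on a box, one can find in $\tilde O(1)$ operations a fine-grid point that minimizes it up to a negligible error.*

The proof is in Appendix A.1.

Choose a large integer constant $C_1$, and put $T=C_1n\Lambda$ and $N=C_1\Lambda T$. Replace each pattern $v$ by $T^{d/2}v(T\,\cdot)$. This divides translations by $T$ and preserves distances. Since $\phi$ and $\hat\phi$ are bounded by $Ce^{-|\cdot|}$, both patterns now satisfy

$$|v(x)|\le(Z\Lambda)^Ce^{-C_1\Lambda|x|},\qquad|\hat v(y)|\le(Z\Lambda)^Ce^{-\sigma_0C_1\Lambda|y|/N}.\tag{4}$$

Thus $\langle s(\eta),p\rangle$ is negligible when $|b|_\infty\ge1/8$. Up to a negligible error in $D_*^2$, we may restrict the search to

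$$\mathcal X=\Theta\times[-1/8,1/8]^d.$$

Let $\Omega=\mathbb Z^d\cap[-N,N]^d$, and let $k_u$ be the lattice point nearest to $A(u)^\top k$. The map $k\mapsto k_u$ is $O(1)$-to-one. Let $\Omega^+$ be a lattice cube of side $O(N)$ containing $\Omega$ and all $k_u$ with $k\in\Omega$.

By (4), $\hat s$ is moderate at complex arguments with bounded imaginary part, so it is tame on unit cubes. We tabulate its interpolant $\tilde s$ on the unit cube centered at each $l\in\Omega^+$. For $k\in\Omega$, define

$$S_u(k)=|\det A(u)|^{1/2}\tilde s(A(u)^\top k),\qquad P(k)=\hat p(k),$$

$$\rho_\eta(k)=S_u(k)e(-k\cdot b)-P(k),\qquad F(\eta)=\sum_{k\in\Omega}|\rho_\eta(k)|^2.$$

On $\mathcal X$, the difference $F-D^2$ is negligible. This follows from Parseval's identity for the periodization of $s(\eta)-p$, since (4) controls both the spatial and the frequency tails.

Let $G(l)$ be the largest value of $|\hat s|$ at the nodes of the cube at $l$, multiplied by $\Lambda^d\max_u|\det A(u)|^{1/2}$. Lemma 1 gives $|S_u(k)|\le G(k_u)$.

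Divide $\Theta$ into $(C_1\Lambda)^r$ equal *patches*, and further into $N^r$ equal *cells* in total. On the polydisc of a cell, $A(u)^\top k$ varies by $O(1)$. Hence, with $\hat s$ in place of $\tilde s$, the functions $S_u(k)e(-k\cdot b)$, $|S_u(k)|^2$, and $|\rho_\eta(k)|^2$ are tame on the product of a cell and a cube of side $O(1/(1+|k|))$. The substitution has a negligible effect, so we apply Lemma 1 directly to the tabulated quantities.

We also need a sampling rule. Given a cell $Q$ with central matrix $A_Q$ and a nonzero weight $W\ge0$ on $\Omega^+$, draw $l$ with probability proportional to $W(l)$. With probability $1/2$, return $l$. Otherwise, round $A_Q^{-\top}l$ to the lattice and add a uniform point of a sufficiently large fixed lattice cube centered at zero. The resulting distribution satisfies

$$\lambda(k)\ge c\,\frac{W(k)+W(k_u)}{\|W\|_1}\qquad(k\in\Omega,\ u\in Q).\tag{5}$$

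Once the cumulative sums of $W$ are stored, drawing $k$ and evaluating $\lambda(k)$ cost $\tilde O(1)$. Samples outside $\Omega$ always contribute zero.

**Lemma 2.** *Let $v$ be $s(\eta)$ or $s(\eta)-p$, with $\eta\in\mathcal X$. For all $y,\vartheta\in\mathbb R^d$, up to a negligible error,*

$$|\hat v(y)|^2\le C\Lambda^d\sum_{k\in\vartheta+\mathbb Z^d,\ |k-y|\le2\Lambda}|\hat v(k)|^2.$$

The proof is in Appendix A.2.

### 5.2 A Common Bound for All Residuals

A small residual may be concentrated on a few unknown frequencies, which sampling would miss. We show that these frequencies cannot vary freely with $\eta$. Put

$$\nu_\eta(k)=\frac{|\rho_\eta(k)|^2}{F(\eta)+\zeta^2}.$$

**Proposition 2.** *There is a weight $W^*\ge0$ on $\Omega^+$ with $\|W^*\|_1=\tilde O(1)$ such that*

$$\nu_\eta(k)\le\max\{W^*(k),W^*(k_u)\}\qquad(\eta=(u,b)\in\mathcal X,\ k\in\Omega).$$

**Proof.** Fix $\delta\ge\zeta$ for which $E=\{\eta\in\mathcal X:D(\eta)\le\delta\}$ is nonempty, and choose $\eta_0\in E$. For an affine map $h$, put $v_h=U(h)s-s$.

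The derivative of $h\mapsto U(h)s$ has moderate norm near the identity. Thus $\|v_h\|_2\le\zeta$ on a closed ball $V$ of radius $(Z\Lambda)^{-C}$ about the identity of the full affine group. The compact set $B=\eta_0^{-1}E\cup V$ satisfies $\|v_h\|_2\le2\delta$ for $h\in B$. By unitarity and the triangle inequality, $\|v_h\|_2\le2j\delta$ on the product set $B^j$.

Let $d\mu=|\det A|^{-d-1}dA\,db$ be left Haar measure. On $B^j$, the quantities $\|A\|$, $\|A^{-1}\|$, and $|b|$ grow at most exponentially in $j$. Hence $\mu(B^j)\le C^j$. Also, $\mu(B)\ge\mu(V)\ge2^{-\Lambda}$. Some $j\in\{1,\dots,\Lambda\}$ therefore has $\mu(B^{j+1})\le2C^2\mu(B^j)$. For this $j$, the function

$$w_\delta(y)=\frac1{\mu(B^j)}\int_{B^{j+1}}|\hat v_h(y)|^2\,d\mu(h)$$

has integral $O(\Lambda^2\delta^2)$.

Now let $\eta\in E$ and $g=\eta_0^{-1}\eta\in B$. For every $h$,

$$s(\eta)-p=-U(\eta)v_h+U(\eta_0)v_{gh}+\big(s(\eta_0)-p\big).\tag{6}$$

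Take Fourier transforms, square, and average over $h\in B^j$. Both $B^j$ and $gB^j$ lie in $B^{j+1}$. Writing $A,A_0$ for the linear parts of $\eta,\eta_0$, we obtain from (1) and left invariance

$$\begin{aligned}|\widehat{s(\eta)}(y)-\hat p(y)|^2\le{}&3|\det A|\,w_\delta(A^\top y)+3|\det A_0|\,w_\delta(A_0^\top y)\\&+3|\widehat{s(\eta_0)}(y)-\hat p(y)|^2.\end{aligned}$$

The last two terms do not depend on $\eta$ and have integral $O(\Lambda^2\delta^2)$.

Add these two terms to $w_\delta$, divide by $\delta^2$, and sum over those $\delta=2^i\zeta\le4$, $i\ge0$, for which $E$ is nonempty. For each $\eta$, one of these values satisfies $D(\eta)^2\le\delta^2\le4D(\eta)^2+\zeta^2$. A constant multiple $w$ of the sum therefore has $\int w=O(\Lambda^3)$ and satisfies

$$|\widehat{s(\eta)}(y)-\hat p(y)|^2\le(D(\eta)^2+\zeta^2)\big(w(y)+w(A^\top y)\big)\tag{7}$$

for all $\eta\in\mathcal X$ and all $y$.

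Finally, average Lemma 2 over $\vartheta\in[0,1)^d$. Up to a negligible error, $|\rho_\eta(k)|^2$ is at most $C\Lambda^d$ times the integral of the left side of (7) over $|y-k|\le2\Lambda$. We may thus take

$$W^*(l)=C\Lambda^d\int_{|y-l|\le C\Lambda}w(y)\,dy+\frac1{|\Omega^+|}.\qquad\square$$

The algorithm never computes $W^*$. It maintains its own weight $W$, initially equal to $1/|\Omega^+|$. A frequency $k$ is *uncovered* at $\eta$ if $\nu_\eta(k)>W(k)+W(k_u)$. The *deficit* $\Delta(\eta)$ is the sum of $\nu_\eta(k)$ over the uncovered frequencies. A *cut at $\eta$* adds $\nu_\eta(k)$ to both $W(k)$ and $W(k_u)$, simultaneously for all uncovered $k$.

**Lemma 3.** *In any sequence of cuts at points of $\mathcal X$, the deficits sum to $\tilde O(1)$. Consequently, $\|W\|_1=\tilde O(1)$ throughout.*

**Proof.** Charge each uncovered value $\nu_\eta(k)$ to a point $l\in\{k,k_u\}$ with $W^*(l)\ge\nu_\eta(k)$. Just before that cut, $W(l)<W^*(l)$. Every charge to $l$ is also added to $W(l)$, so the charges preceding the last cut that charges $l$ total less than $W^*(l)$. That cut makes $O(1)$ charges to $l$, each at most $W^*(l)$. The deficits therefore sum to $O(\|W^*\|_1)$. A cut increases $\|W\|_1$ by twice its deficit. $\square$

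### 5.3 Sparse Form of the Correlation

**Lemma 4.** *Let $q$ be a moderate prime and $x:\mathbb F_q^d\to\mathbb C$. Suppose that each value $X(k)=\sum_zx(z)e(k\cdot z/q)$ can be obtained in $\tilde O(1)$ operations. Given $V\ge\|x\|_2^2$ and $\tau>0$, one can list the nonzero entries of a vector $\tilde x$ with $\|x-\tilde x\|_\infty\le\tau$ in $\tilde O(1+V/\tau^2)$ operations.*

A proof is included in Appendix A.3. We apply the lemma to the translations, one linear part at a time. A single call may be expensive, but the average call is cheap. For $\Omega'\subseteq\Omega$, define

$$\Phi(u,b)=\sum_{k\in\Omega'}S_u(k)\overline{P(k)}e(-k\cdot b),\qquad a(u)=\sum_{k\in\Omega'}|S_u(k)|^2.$$

Then

$$\sum_{k\in\Omega'}|\rho_\eta(k)|^2=a(u)+\|P1_{\Omega'}\|_2^2-2\operatorname{Re}\Phi(\eta).\tag{8}$$

**Lemma 5.** *Fix a patch on which $|S_u(k)|\le G'(k_u)$ for all $k\in\Omega'$. Suppose that $\|G'\|_2\le m$ and $\|P1_{\Omega'}\|_2\le m$. Let $\tau\le1$, with $1/\tau$ and $1/m$ moderate. In $\tilde O(N^r\tau^{-2})$ operations, one can compute:*

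1. *A list of $\tilde O(N^r\tau^{-2})$ "active" boxes, each carrying a polynomial. These polynomials, extended by zero, sum to within $\tau m^2$ of $\Phi$ for $u$ in the patch and $b\in[-1,1]^d$. Each active box is a cell times a cube from one of $O(\Lambda)$ regular grids, with side at most $C/(1+\min_{\Omega'}|k|)$.*
2. *A polynomial on each cell that is within $\tau m^2$ of $a(u)$.*

*On a common face, either adjacent box may be used.*

**Proof.** Divide $S_u$, $G'$, and $P$ by $m$, so that we may take $m=1$. Split $\Omega'$ into $\Gamma_0=\Omega'\cap\{0\}$ and the shells

$$\Gamma_j=\{k\in\Omega':2^{j-1}\le|k|_\infty<2^j\},\qquad j\ge1.$$

For each nonempty $\Gamma_j$, choose a prime $q_j\in(2^{j+1},2^{j+2})$. Reduction modulo $q_j$ is injective on $\Gamma_j$. Let $\Phi_j$ be the part of $\Phi$ coming from $\Gamma_j$, and put

$$E_j(u)=q_j^d\sum_{k\in\Gamma_j}|S_u(k)P(k)|^2.$$

Choose any point $u_Q$ in each cell of the patch. By (2), every $k\in\Omega'$ satisfies

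$$\sum_Q|S_{u_Q}(k)|^2\le CN^r\int_\Theta\sum_{|l-A(u)^\top k|\le C}G'(l)^2\,du\le\frac{CN^r}{(1+|k|)^d}.$$

Since $q_j\le8(1+|k|)$ on $\Gamma_j$, it follows that

$$\sum_Q\sum_jE_j(u_Q)\le CN^r.\tag{9}$$

Next, fix $u$, $j$, an offset $b_0$, and a tolerance $t=\tau\Lambda^{-C}$. We claim that all values $\Phi_j(u,b_0+z/q_j)$ can be approximated within $t$, by a sparse vector, at cost

$$\tilde O\big((1+E_j(u))t^{-2}\big).\tag{10}$$

Lemma 4 needs an energy bound, which we obtain by sampling. Write $h=S_u\overline P1_{\Gamma_j}$, so that $|h|\le1$. Choose $I=O(\Lambda)$ with $2^{-I}|\Omega|\le t/4$, and discard the entries of modulus at most $2^{-I}$. Group the others into the classes $2^{-i-1}<|h(k)|\le2^{-i}$, and let $\mu_i$ be the $\ell^1$ mass of class $i$.

Draw $k\in\Omega'$ with probability proportional to $|P(k)|^2$. Dividing $|h(k)|$ by this probability and multiplying by the class indicator gives an unbiased estimate of $\mu_i$. Its second moment is at most $a(u)=O(1)$. A median of means therefore gives $|\tilde\mu_i-\mu_i|\le t/(12I)$ from $\tilde O(t^{-2})$ samples.

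Keep the classes with $\tilde\mu_i>t/(6I)$, and let $h'$ be the retained part of $h$. Then $\|h-h'\|_1\le t/2$. The kept classes satisfy $\tilde\mu_i/2\le\mu_i\le2\tilde\mu_i$, so

$$q_j^d\|h'\|_2^2\le V:=2q_j^d\sum_{i\text{ kept}}2^{-i}\tilde\mu_i\le8E_j(u).$$

The vector $x(z)=\sum_kh'(k)e(-k\cdot(b_0+z/q_j))$ has squared norm $q_j^d\|h'\|_2^2$. Its transform is $q_j^dh'(k)e(-k\cdot b_0)$ on the residues of $\Gamma_j$, and zero elsewhere. Lemma 4 with tolerance $t/2$ proves the claim.

Apply the claim with $u$ ranging over the nodes of every cell and $b_0$ over the nodes of $[0,1/q_j]^d$. By periodicity, this approximates $\Phi_j$ at the nodes of every product of a cell and a grid cube of side $1/q_j$. Call such a box active if one of its computed values is nonzero, and interpolate. On the other boxes, the interpolant is zero. Lemma 1 bounds the total error by $\tau$, while (9) and (10) bound the cost and the number of active boxes. This proves part 1.

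For part 2, use (5) with $W=(G')^2$. The estimate $1_{\Omega'}(k)|S_u(k)|^2/\lambda(k)$ has mean $a(u)$ and is bounded by a constant. Apply Hoeffding's inequality at each node with $\tilde O(t^{-2})$ samples, and interpolate. In either part, a vanishing sampling weight means that the quantity to be estimated is zero. $\square$

### 5.4 Separation of Low and High Frequencies

The error in Lemma 5 is proportional to the energy in $\Omega'$. To study distances of order $\delta$, we use it on a frequency tail of energy $\tilde O(\delta^2)$. A slightly longer tail has enough energy to exclude most alignments.

**Lemma 6.** *Fix a patch and $\delta\in[\zeta,5]$. In $\tilde O(N^r\epsilon^{-2})$ operations, one can compute a moderate cutoff $\kappa\ge1$ and the following objects. Write $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm lo}$ contains the terms with $|k|\le\kappa$.*

1. *A list of $\tilde O(N^r)$ "critical" boxes, each a cell times a cube of side $1/\kappa$. They cover all $\eta\in\mathcal X$ over the patch with $F(\eta)\le\delta^2$.*
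2. *A subdivision of their intersections with $\mathcal X$ into $\tilde O(N^r\epsilon^{-2})$ boxes, called pieces. Each piece carries a polynomial $H$ with $|H-F_{\rm hi}|\le\epsilon\delta^2$.*

**Proof.** Let $A_0$ be the central matrix of the patch. Since $C_1$ is large, $\|A_0^{-\top}A(u)^\top-I\|\le1/(8\Lambda)$ on the patch. For $i\ge0$, define

$$\kappa_i=\Lambda^3(1+1/\Lambda)^i,\qquad\Omega_i=\{k\in\Omega:|k|>\kappa_i\},$$

$$G_i(l)=G(l)1_{\{|A_0^{-\top}l|>\kappa_i\}},\qquad m_i^2=\|G_i\|_2^2+\|P1_{\Omega_i}\|_2^2.$$

The $m_i$ are moderate and nonincreasing, and they vanish from some $i=O(\Lambda^2)$ onward.

If $k\in\Omega_{i+1}$, then

$$|A_0^{-\top}k_u|\ge\Big(1-\frac1{8\Lambda}\Big)\kappa_{i+1}-C>\kappa_i.$$

Thus Lemma 5 applies to $\Omega'=\Omega_{i+1}$ with $G'=G_i$ and any $m\ge\max\{m_i,\zeta\}$.

Conversely, let $|A_0^{-\top}l|>\kappa_{i+1}$, and let $y'$ be the node defining $G(l)$. For $u$ in the patch, $y=A(u)^{-\top}y'$ satisfies $|y|>\kappa_i+2\Lambda$. Apply Lemma 2 to $s(\eta)$ at $y$, with $\vartheta=0$, and sum over $l$. Each frequency is used $O(\Lambda^d)$ times, and frequencies outside $\Omega$ contribute negligibly. For a fixed power $L=\Lambda^C$, we obtain

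$$m_{i+1}^2\le L\sum_{k\in\Omega_i}\big(|S_u(k)|^2+|P(k)|^2\big)+\zeta^2.\tag{11}$$

Let $i_*$ be the least index with $m_{i_*}^2\le4L\delta^2$, and set $\kappa=\kappa_{i_*+1}$.

*Part 1.* If $i_*\le2\Lambda$, then $\kappa=O(\Lambda^3)$, and we list all the grid boxes that meet $\mathcal X$.

Otherwise, consider the indices $i=i_*-1-2j$ for $j=1,\dots,\Lambda$. One of them has $m_i\le2m_{i+2}$. If not, we would have $m_0>2^\Lambda m_{i_*-1}>2^\Lambda\zeta$, contradicting that $m_0$ is moderate. For this index, $m_{i+2}^2>4L\delta^2$.

Let $\Phi$ be the correlation over $\Omega_{i+1}$. When $F(\eta)\le\delta^2$, (8) and (11) give

$$2|\Phi(\eta)|\ge\frac{m_{i+2}^2}{L}-2\delta^2\ge\frac{m_{i+2}^2}{2L}\ge\frac{m_i^2}{8L}.$$

Apply Lemma 5 with $m=m_i$ and $\tau=1/(32L)$. Every such $\eta$ lies in an active box. Since $\kappa/\kappa_{i+1}=O(1)$, each active cube is covered by $O(1)$ grid cubes of side $1/\kappa$. These give the critical boxes.

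*Part 2.* Apply Lemma 5 to $\Omega_{i_*+1}$ with $m^2=4L\delta^2$ and $\tau=\epsilon/(12L)$. By (8), this approximates $F_{\rm hi}$ within $\epsilon\delta^2$. It remains to overlay the grids.

For each cell, list its active and critical cubes. Starting from $[-1,1]^d$, split a dyadic cube whenever its interior meets a listed cube of smaller side. Each listed cube causes at most $2^d$ splits on each of $O(\Lambda)$ levels. The interior of a final cube meets at most $2^d$ listed cubes from each grid. Cutting along their faces divides it into $O(\Lambda^d)$ boxes, on each of which the approximation is one polynomial. Keep those contained in critical cubes, take their products with the cell, and intersect with $\mathcal X$. $\square$

## 6 Solution of the Alignment Problem

### 6.1 The Algorithm

Like the cutting plane method of [1], Algorithm 1 minimizes a model of the objective, examines the minimizer, and refines the model. Here a refinement changes the sampling weights.

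For a critical box, draw $k_1,\dots,k_R$ independently from the distribution (5) for its cell and the current $W$. Put

$$Y(\eta)=\frac1R\sum_{j=1}^R1_{\{|k_j|\le\kappa\}}\frac{|\rho_\eta(k_j)|^2}{\lambda(k_j)},\qquad R=\lceil\Lambda^C\epsilon^{-2}\rceil.\tag{12}$$

Its mean is $F_{\rm lo}(\eta)$. Since $W\ge1/|\Omega^+|$ and $\|W\|_1=\tilde O(1)$, the factors $1/\lambda(k_j)$ are moderate. By Lemma 1, the interpolant of $Y$ on the critical box has negligible error.

**Algorithm 1.** Alignment with learned sampling weights

1: Tabulate $\tilde s$, $G$, and $P$.
2: **for** each patch and each $\delta=2^i\zeta\le5$, $i\ge0$, **do**
3: &emsp;Apply Lemma 6. If there are no pieces, go to the next pair.
4: &emsp;Set $W\equiv1/|\Omega^+|$.
5: &emsp;**repeat**
6: &emsp;&emsp;On each critical box, interpolate $10\Lambda$ independent copies of $Y$.
7: &emsp;&emsp;For each piece and copy, minimize $H$ plus the interpolant by Lemma 1. Let $\eta$ be the best point found and $\ell$ its model value.
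8: &emsp;&emsp;Compute all $\rho_\eta(k)$, then $F(\eta)$ and $\Delta=\Delta(\eta)$. Make a cut at $\eta$.
9: &emsp;**until** $\Delta\le\epsilon$. Record $\eta$.
10: **end for**
11: Return the recorded point with the smallest $F$.

The estimate $Y$ can have a heavy upper tail. We handle this with an inequality of Feige.

**Proposition 3 [24].** *If $X_1,\dots,X_R$ are independent and nonnegative, with $\mathbb EX_j\le1$, then*

$$\Pr\Big[\sum_jX_j<\sum_j\mathbb EX_j+1\Big]\ge\frac1{13}.$$

**Proof of Proposition 1: accuracy.** We may assume $\epsilon\le1/4$. Let $\eta^*$ minimize $D$ on $\mathcal X$. Consider its patch and the least $\delta=2^i\zeta$, $i\ge0$, with $\delta^2\ge F(\eta^*)$. Then $\delta^2\le4F(\eta^*)+\zeta^2\le25$, so the algorithm tries this pair. By Lemma 6, $\eta^*$ lies in a piece.

Fix an iteration and condition on all earlier choices. By Proposition 3, each copy of $Y$ satisfies

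$$Y(\eta^*)\le(1+1/R)F_{\rm lo}(\eta^*)$$

with probability at least $1/13$. Some copy does so, except with probability $(12/13)^{10\Lambda}\le2^{-\Lambda}$. Including the error of $H$ and the negligible errors, we get

$$\ell\le F(\eta^*)+3\epsilon\delta^2.\tag{13}$$

For a lower bound, fix a fine-grid point $\eta$ of a piece. Deleting the uncovered frequencies from (12) can only decrease $Y(\eta)$. By (5), each of the $R$ terms then lies between $0$ and $C\|W\|_1(F(\eta)+\zeta^2)$. Their mean is at least $F_{\rm lo}(\eta)-\Delta(\eta)(F(\eta)+\zeta^2)$. Hoeffding's inequality gives

$$Y(\eta)\ge F_{\rm lo}(\eta)-(\Delta(\eta)+\epsilon)(F(\eta)+\zeta^2),\tag{14}$$

except with probability $\exp(-cR\epsilon^2/\|W\|_1^2)$.

There are $2^{O(\Lambda)}$ fine-grid points, all fixed before the samples are drawn. By Lemma 3 and the choice of $R$, inequality (14) holds for all these points and all copies simultaneously. In particular, it holds at the point chosen in line 7.

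In the last iteration, $\Delta\le\epsilon$, so

$$\ell\ge F(\eta)-2\epsilon(F(\eta)+\zeta^2)-2\epsilon\delta^2.$$

Together with (13), this yields

$$(1-2\epsilon)F(\eta)\le F(\eta^*)+7\epsilon\delta^2\le(1+28\epsilon)F(\eta^*)+7\epsilon\zeta^2.$$

The returned point has no larger value of $F$. Both $F-D^2$ and $D(\eta^*)^2-D_*^2$ are negligible. Running the algorithm with a small constant multiple of $\epsilon$ therefore gives (3). The number of randomized steps is moderate, so the total failure probability is below $1/M$. $\square$

### 6.2 Computational Cost Analysis

**Proof of Proposition 1: cost.** Line 1 requires $\tilde O(M)$ Fourier values. The transform of an atom has a closed form, so direct evaluation costs $\tilde O(KM)$. For a digital image, the transform is that of the common atom times $\sum_z\xi_ze(-z\cdot y/T)$, where the $\xi_z$ are its coefficients. One FFT per node offset gives all the required values, at total cost $\tilde O(M)$.

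There are $\tilde O(1)$ pairs in line 2, and line 3 costs $\tilde O(N^r\epsilon^{-2})$ for each. An iteration draws $\tilde O(\epsilon^{-2})$ samples on each of $\tilde O(N^r)$ critical boxes. It then minimizes $\tilde O(N^r\epsilon^{-2})$ polynomials and spends $\tilde O(N^d)$ operations on line 8.

Every iteration except the last has deficit greater than $\epsilon$. By Lemma 3, there are $\tilde O(1/\epsilon)$ iterations per pair. Since $N=\tilde O(n)$ and $r\ge d$, the total is $\tilde O(KM+n^r\epsilon^{-3})$. This bound can be exceeded only after a randomized step has failed, in which case we stop the computation. $\square$

## 7 Applications

### 7.1 Comparison with Exhaustive Search

The table gives the cost for two digital images and fixed $\epsilon$, omitting logarithms.

| Transformations | One FFT per linear part | Proposition 1 |
|---|---|---|
| Planar rigid motions | $n^3$ | $n^2$ |
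| Planar similarities | $n^4$ | $n^2$ |
| Planar affine maps | $n^6$ | $n^4$ |
| Similarities of volumes | $n^7$ | $n^4$ |

For rigid motions, use the similarity family and intersect every piece with $\{\alpha=1\}$. The proof is unchanged, with $\eta^*$ the restricted minimizer. For volumes, cover $SO(3)$ by finitely many analytic charts. Together with the scale, each gives a regular family with $r=4$.

The first two rows are optimal up to logarithms. Let $s=\phi$, and let $p$ be a copy of $\phi$ at an unknown pixel. Then $D_*=0$ whenever the family contains the identity. An output satisfying (3) identifies that pixel up to $O(1)$ possibilities, which requires reading $\Omega(M)$ coefficients.

### 7.2 The Pixel Sum Objective

In [1], the inner product is evaluated as a sum over pixels. That objective can be maximized with an additive error.

**Proposition 4.** *Let $p_z$ be real pixel values with $\sum_zp_z^2\le1$, and put $f(\eta)=|\sum_zp_z\,s(\eta)(z)|$ in the original coordinates. With probability at least $1-1/M$, a point with $f(\hat\eta)\ge\sup f-\epsilon$ can be found in $\tilde O(KM+n^r\epsilon^{-2})$ operations.*

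**Proof.** Take $\zeta=1/2$ and $P(k)=T^{-d/2}\sum_zp_ze(-k\cdot z/T)$. Parseval's identity on each period gives $\|P1_\Omega\|_2=\tilde O(1)$. Lemma 2 and Parseval's identity give $\|G\|_2=\tilde O(1)$.

By (4) and Poisson summation, $f$ differs negligibly on $\mathcal X$ from $|\operatorname{Re}\Phi|$ with $\Omega'=\Omega$, and it is negligible outside $\mathcal X$. Apply Lemma 5 on each patch with error $\epsilon/4$, and overlay the grids as in Lemma 6. Then use Lemma 1 to maximize the real part of each polynomial and its negative. $\square$

### 7.3 Discussion

The relative guarantee concerns the $L^2$ distance on all of $\mathbb R^d$. Proposition 2 uses unitarity, so it does not cover a distance cropped to a window. The linear parts range over a fixed compact set, while translations are unrestricted.

Unlike the method of [1], ours is randomized. Its bound improves on exhaustive search when $\epsilon$ exceeds $M^{-1/3}$ by a sufficient polylogarithmic factor. The hidden powers of the logarithm are large, and we make no claim about practical speed.

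## 8 Conclusions

We have shown that the manifold distance under planar similarities can be minimized globally, to any fixed relative accuracy, in time nearly linear in the number of pixels. The main step is a common bound on the residuals of all alignments, which limits the algorithm to $\tilde O(1/\epsilon)$ full evaluations of the objective. Whether planar affine maps also admit a near-linear algorithm remains open.

## Appendix A

### A.1 Proof of Lemma 1

The Lebesgue constant of $\Lambda$ Chebyshev nodes is at most $1+(2/\pi)\ln\Lambda\le\Lambda$. Tensor interpolation therefore has norm at most $\Lambda^m$. By Cauchy's estimates, the Taylor coefficient of a tame function with multi-index $\alpha$ is at most a moderate multiple of $2^{-|\alpha|}$. Truncating each degree below $\Lambda$ causes a negligible error. Interpolation reproduces the truncated series, which proves part 1.

For part 2, we use the following result of Renegar [25]. In a fixed number of variables, the solvability of a bounded number of real polynomial inequalities can be decided with a number of arithmetic operations and comparisons polynomial in their degrees.

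Bisection thus finds a level, negligibly above the minimum, whose sublevel set meets the box. Halve the box $\Lambda$ times in each coordinate, always keeping a half that meets this set, and return the final center. By Markov's inequality for polynomials, the gradient is moderate in the rescaled coordinates. Moving to the center therefore changes the value negligibly. $\square$

### A.2 Proof of Lemma 2

Let $\psi$ be the convolution of $1_{[-1/2,1/2]^d}$ with the Gaussian density of covariance $(64\Lambda)^{-1}I$. Its integer translates are nonnegative and sum to one. Moreover, $1-\psi$ is negligible on $[-1/4,1/4]^d$, and $|\hat\psi(y)|\le\exp(-\pi^2|y|^2/(32\Lambda))$. Poisson summation gives

$$\sum_{k\in\vartheta+\mathbb Z^d}\hat\psi(y-k)e(-k\cdot x)=e(-y\cdot x)\sum_{z\in\mathbb Z^d}\psi(x+z)e((\vartheta-y)\cdot z).$$

The last sum has modulus at most one, and it differs negligibly from one on $[-1/4,1/4]^d$. Outside that cube, $v$ has negligible $L^1$ norm by (4). Multiplying by $v$ and integrating shows that $\hat v(y)$ differs negligibly from $\sum_k\hat\psi(y-k)\hat v(k)$. The terms with $|k-y|>2\Lambda$ have a negligible sum. Apply the Cauchy–Schwarz inequality to the others. $\square$

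### A.3 Proof of Lemma 4

Let $J$ be the least positive integer with $J^d\ge C\Lambda(1+V/\tau^2)$. If $J\ge q$, use a full FFT.

Otherwise, choose $\Sigma\in\mathbb F_q^{d\times d}$ and $y,v\in\mathbb F_q^d$ independently and uniformly. The points $\chi(z)=(\Sigma^\top z+y)/q$ are pairwise independent and uniform on $q^{-1}\mathbb Z^d/\mathbb Z^d$. Put $\mathcal K(t)=J^{-d}\sum_le(l\cdot t)$, where $l$ ranges over $\{0,\dots,J-1\}^d$. One FFT computes

$$\begin{aligned}B_v(\theta)&=J^{-d}\sum_lX(v+\Sigma l)\,e(l\cdot(y/q-\theta))\\&=\sum_zx(z)e(v\cdot z/q)\,\mathcal K(\chi(z)-\theta)\end{aligned}$$

for all $\theta\in J^{-1}\mathbb Z^d/\mathbb Z^d$. Compute these values also for the shifts $v+2^i\mathbf e_a$, where $1\le a\le d$ and $0\le i\le\lceil\log_2q\rceil$.

Fix $z$, and let $\theta_z$ be the grid point nearest to $\chi(z)$. Then $|\mathcal K(\chi(z)-\theta_z)|\ge(2/\pi)^d$. The sum of the terms $z'\ne z$ in $B_v(\theta_z)$ has mean square at most $V/J^d$. Indeed, averaging over $v$ removes the cross terms, and $\mathbb E|\mathcal K(\chi(z')-\theta_z)|^2=J^{-d}$ because $J<q$. With probability at least $3/4$, this sum therefore has modulus at most $(2/\pi)^d\tau/10$ for $v$ and all its shifts.

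On this event,

$$\frac{B_v(\theta_z)e(-v\cdot z/q)}{\mathcal K(\chi(z)-\theta_z)}\tag{15}$$

is within $\tau/10$ of $x(z)$. If also $|x(z)|>\tau$, the argument of $B_{v+2^i\mathbf e_a}(\theta_z)/B_v(\theta_z)$ determines $2^iz_a/q$ modulo one within $1/8$.

These measurements determine $z_a$. Given an estimate of $z_a/q$ within $2^{-i}/8$, the next measurement offers candidates spaced $2^{-i-1}$ apart. The one nearest to the estimate is within $2^{-i-1}/8$ of $z_a/q$. After the last step, rounding recovers $z_a$.

Run this decoding at every $\theta$ to obtain candidate positions. Repeat the whole procedure $O(\Lambda)$ times. Except with negligible probability, every $z$ has its good event in a majority of the repetitions. Every entry of modulus above $\tau$ is then a candidate. At each candidate, output the medians of the real and imaginary parts of (15), and output zero elsewhere. The error is at most $\tau$, and the cost is $\tilde O(J^d)$. $\square$

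## References

[1] E. Kokiopoulou and P. Frossard, "Minimum Distance between Pattern Transformation Manifolds: Algorithm and Applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 31, no. 7, 2009.

[2] P. Simard, Y. LeCun, J. Denker, and B. Victorri, "Transformation Invariance in Pattern Recognition—Tangent Distance and Tangent Propagation," *Neural Networks: Tricks of the Trade*, 1998.

[3] N. Vasconcelos and A. Lippman, "A Multiresolution Manifold Distance for Invariant Image Similarity," *IEEE Trans. Multimedia*, vol. 7, 2005.

[4] E. Vural and P. Frossard, "Analysis of Descent-Based Image Registration," arXiv:1302.3785, 2013.

[5] F. Kruse, V. Debarnot, V. Kishore, and I. Dokmanić, "Fast Volume Alignment by Frequency-Marched Newton Method," arXiv:2603.15285, 2026.

[6] A. Fawzi and P. Frossard, "Image Registration with Sparse Approximations in Parametric Dictionaries," arXiv:1301.6646, 2013.

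[7] E. Kokiopoulou, D. Kressner, M. Zervos, and N. Paragios, "Optimal Similarity Registration of Volumetric Images," *Proc. CVPR*, 2011.

[8] P. Hartman, "On Functions Representable as a Difference of Convex Functions," *Pacific J. Math.*, vol. 9, 1959.

[9] N. Dym and S.Z. Kovalsky, "Linearly Converging Quasi Branch and Bound Algorithms for Global Rigid Registration," arXiv:1904.02204, 2019.

[10] S. Korman, D. Reichman, G. Tsur, and S. Avidan, "FAsT-Match: Fast Affine Template Matching," *Proc. CVPR*, 2013.

[11] A. Rangan, M. Spivak, J. Andén, and A. Barnett, "Factorization of the Translation Kernel for Fast Rigid Image Alignment," arXiv:1905.12317, 2019.

[12] B.S. Reddy and B.N. Chatterji, "An FFT-Based Technique for Translation, Rotation, and Scale-Invariant Image Registration," *IEEE Trans. Image Processing*, vol. 5, 1996.

[13] S. Yamashita, Y. Kinoshita, and H. Kiya, "Alignment of Similarity-Transformed Images Based on Fourier–Mellin Transform Using Auxiliary Function Method," arXiv:2608.11565, 2026.

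[14] A.C. Gilbert, S. Muthukrishnan, and M. Strauss, "Improved Time Bounds for Near-Optimal Sparse Fourier Representations," *Proc. SPIE Wavelets XI*, 2005.

[15] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Nearly Optimal Sparse Fourier Transform," *Proc. STOC*, 2012.

[16] A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi, "Shift Finding in Sub-Linear Time," *Proc. SODA*, 2013.

[17] A. Zachariah, "Efficiently Estimating a Sparse Delay-Doppler Channel," arXiv:2011.10849, 2020.

[18] A. Grossmann, J. Morlet, and T. Paul, "Transforms Associated to Square Integrable Group Representations. I," *J. Math. Physics*, vol. 26, 1985.

[19] M. Langberg and L.J. Schulman, "Universal ε-Approximators for Integrals," *Proc. SODA*, 2010.

[20] P. Hajłasz, "Sobolev Spaces on an Arbitrary Metric Space," *Potential Analysis*, vol. 5, 1996.

[21] M. Blum, M. Luby, and R. Rubinfeld, "Self-Testing/Correcting with Applications to Numerical Problems," *J. Computer and System Sciences*, vol. 47, 1993.

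[22] J.-T. Hsieh, D.Z. Lee, S. Mohanty, A. Putterman, and R.Y. Zhang, "Sparsifying Cayley Graphs on Every Group," preprint, 2025.

[23] R. Bar-Yehuda and S. Even, "A Linear-Time Approximation Algorithm for the Weighted Vertex Cover Problem," *J. Algorithms*, vol. 2, 1981.

[24] U. Feige, "On Sums of Independent Random Variables with Unbounded Variance and Estimating the Average Degree in a Graph," *SIAM J. Computing*, vol. 35, 2006.

[25] J. Renegar, "On the Computational Complexity and Geometry of the First-Order Theory of the Reals. Part I," *J. Symbolic Computation*, vol. 13, 1992.
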